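# Short Proofs That Momentum Is Marginal for Small Learning Rate SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Malladi, Wang, Lyu and Li showed that SGD with and without momentum are close in distribution for $O(1/\eta)$ steps, and that they follow the same slow SDE for $O(1/\eta^2)$ steps. We give short proofs of both theorems. Each reduces to one estimate on the lag between the iterate and the point to which it would coast if the gradients were switched off. On the short horizon, the estimate comes from Burkholder's inequality. On the long horizon it comes from the descent lemma, and neither Katzenberger's theorem nor an averaging of the momentum process is needed. The second proof also covers constant momentum.

## 1 Introduction

Stochastic gradient descent is usually run with heavy-ball momentum (SGDM), which replaces the current stochastic gradient $g_k$ by a moving average:

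$$m_{k+1}=\beta_km_k+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\eta_km_{k+1}.\tag{1}$$

Wang et al. (2023) proved that this averaging has a vanishing effect when the learning rates are of order $\eta\to0$ and $1-\beta_k$ is of order $\eta^\alpha$ with $\alpha<1$. Their main theorem (Theorem 3.5) gives a weak error of order $\eta^{(1-\alpha)/2}$ over $O(1/\eta)$ steps. Its companion (Theorem 4.5) identifies a common limit over $O(1/\eta^2)$ steps. Both proofs analyze the pair $(x_k,m_k)$ at length, which leads to the question:

*How much must be known about the momentum buffer to show that it does not matter?*

A bound on its size is enough. Wang et al. use an auxiliary point $y_k$ that takes plain SGD steps, with the gradients sampled at $x_k$. We control every error caused by momentum through the lag $e_k=x_k-y_k$.

**Main Contributions.** We reprove both theorems, with time-varying schedules and the full range of $\alpha$.

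**Regime I ($O(1/\eta)$ steps).** We keep $y_k$ and the step-by-step replacement method of the original proof, and make two changes.

- The vectors $x_k$ and $m_k$ are sums of gradients with *deterministic* weights. One martingale inequality therefore bounds all their moments. This replaces the coupled bootstrap for momentum and gradient norms and the Lyapunov induction for higher moments.
- We compare SGDM with a chain driven by random signs, whose smoothness follows from the same inequality. SGD is the case $\beta_k=0$ of this comparison. This also avoids differentiating the law of SGD in its starting point, which the original proof does although its assumptions do not permit it (Section 3.1).

**Regime II ($O(1/\eta^2)$ steps).** The original proof projects $x_k$ onto the manifold of minimizers. It recovers the drift through càdlàg Itô calculus, velocity estimates and five averaging lemmas, and it handles SGD by Katzenberger's theorem. We project $y_k$ instead. The correct drift is then the second-order term of one Taylor expansion. The same expansion, applied to three more functions, bounds the lag and keeps the iterates near the manifold.

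No lemma of Wang et al. is used. Regime I needs only the inequalities of Burkholder and Grönwall. Regime II quotes the smoothness of the map that defines the slow SDE and a textbook diffusion approximation theorem.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Let $\mathcal F_k$ be the history before $g_k$ is drawn, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Definition 2.1 (Oracle).** Given $\mathcal F_k$, the stochastic gradient is $g_k=\nabla\mathcal L(x_k)+\sigma v_k$ with $v_k\sim\mathcal Z_\sigma(x_k)$. The law $\mathcal Z_\sigma(x)$ has mean zero and covariance $\Sigma(x)$.

Throughout, $x_0$ is fixed and $m_0$ is $\mathcal F_0$-measurable, with $\|m_0\|_p\le C_p$ for every $p$.

**Definition 2.2 (Schedule).** Fix constants $\eta_{\max}>0$ and $\kappa\in(0,1]$. A deterministic schedule has *scales* $0<\eta\le\rho\le1$ if
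$$0\le\eta_k\le\eta_{\max}\eta,\qquad \kappa\rho\le1-\beta_k\le\rho\qquad\text{for all }k\ge0.$$
We set $\varepsilon=\sqrt{\eta/\rho}$, so that $\sqrt\eta\le\varepsilon\le1$.

The schedules of index $\alpha$ in Wang et al. have $\rho=\eta^\alpha$ and $\varepsilon=\eta^{(1-\alpha)/2}$. Vanilla SGD is the case $\beta_k\equiv0$, $\rho=1$.

Let $\beta_{j:k}=\beta_j\cdots\beta_k$, with empty products equal to $1$. The *effective learning rates* are
$$\bar\eta_k=(1-\beta_k)\sum_{s\ge k}\eta_s\beta_{k+1:s}.$$
They equal $\eta_k$ for SGD and for constant schedules.

## 3 SGDM and SGD over $O(1/\eta)$ Steps

### 3.1 A Warm-Up Example: Pure Noise

Take $d=1$, $\mathcal L=0$, $\Sigma=1$, $m_0=0$ and a constant schedule $(\eta,\beta)$. The point $y_k=x_k-\frac{\eta\beta}{1-\beta}m_k$ satisfies $y_{k+1}=y_k-\eta g_k$. Since $\mathbb E m_k^2\le(1-\beta)\sigma^2$, we have $\|x_k-y_k\|_2\le\sqrt{\eta/(1-\beta)}$ whenever $\sigma\le\eta^{-1/2}$. This is the rate in the theorem.

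It remains to compare $y_k$ with SGD, and here some care is needed, because only the *covariance* of the noise is assumed regular in $x$. Let the noise be a random sign for $x\le0$ and standard Gaussian for $x>0$, and put $a=\eta\sigma$. After one SGD step from $x$, the expectation of the cosine is $\cos x\cos a$ for $x\le0$ and $e^{-a^2/2}\cos x$ for $x>0$. This function is discontinuous at $0$. We therefore compare both algorithms with a third, smooth chain.

### 3.2 The Weak Approximation Theorem

**Assumption 3.1.** The maps $\nabla\mathcal L$ and $\Sigma^{1/2}$ are smooth and Lipschitz, their derivatives up to order three grow at most polynomially, and $\Sigma^{1/2}$ is bounded. For every $p$, the noise $v\sim\mathcal Z_\sigma(x)$ satisfies $\|v\|_p\le C_p(1+|x|)$, uniformly in $\sigma$.

**Theorem 3.2.** *Let Assumption 3.1 hold and $\sigma\le\eta^{-1/2}$. Let $x_k$ be SGDM with scales $(\eta,\rho)$, and let $z_k$ be SGD with learning rates $\bar\eta_k$, the same oracle, and $z_0=x_0$. Let $T>0$, and let $h\in C^3$ and its derivatives up to order three have polynomial growth. Then*
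$$\max_{k\le T/\eta}|\mathbb Eh(x_k)-\mathbb Eh(z_k)|\le C\sqrt{\eta/\rho},$$
*where $C$ does not depend on $\eta$, $\rho$, $\sigma$ or the schedule.*

Taking $\rho=\eta^\alpha$ with $\alpha\in[0,1)$ gives Theorem 3.5 of Wang et al. For a constant schedule, $\rho=1-\beta$ gives their bound $O(\sqrt{\eta/(1-\beta)})$. The proof is in Appendices B and C.

## 4 SGDM and SGD over $O(1/\eta^2)$ Steps

### 4.1 Preliminaries on the manifold

Let $\phi_t$ be the flow of $-\nabla\mathcal L$.

**Assumption 4.1.** The loss is smooth, and $\Gamma$ is a $(d-M)$-dimensional submanifold of local minimizers on which $\nabla^2\mathcal L$ has rank $M$. From every point of some neighborhood of $\Gamma$, the flow converges to a point of $\Gamma$.

Let $O$ be the set of all points whose flow converges to a point of $\Gamma$. It is open and forward invariant, and the critical points in $O$ are exactly those of $\Gamma$. The map $\Phi=\lim_{t\to\infty}\phi_t$ is $C^3$ on $O$ (Falconer, 1983); the original proof also takes this regularity as known. Differentiating $\Phi\circ\phi_t=\Phi$ gives $\partial\Phi\,\nabla\mathcal L=0$.

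Write $\partial^2F[A]=\sum_{ij}A_{ij}\partial_{ij}F$. Given a learning rate profile $\lambda$, the *slow SDE* is
$$dX_t=\lambda_t^2\,b(X_t)\,dt+\lambda_t\,S(X_t)\,dW_t,\qquad X_0=\Phi(x_0),\tag{2}$$
where $b=\tfrac12\partial^2\Phi[\Sigma]$ and $S=\partial\Phi\,\Sigma^{1/2}$.

### 4.2 Convergence to the slow SDE

Consider a sequence of schedules with $\eta\to0$ and $\rho=\eta^\alpha$, where $\alpha\in[0,1)$ is fixed.

**Assumption 4.2.** The profile $\lambda:[0,T]\to[0,\infty)$ has bounded variation. With $N=\lfloor T/\eta^2\rfloor$ and a constant $Q$,
$$\eta\sum_{k=0}^{N}|\eta_k-\eta\lambda_{k\eta^2}|\to0,\qquad\sum_{k<N}|\eta_{k+1}-\eta_k|\le Q\eta,\qquad\sum_{k<N}|\beta_{k+1}-\beta_k|\le Q\rho.$$

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, with $x_0\in O$ and $\sigma=1$. Suppose that $\Sigma^{1/2}$ is locally Lipschitz, that each moment of the noise is locally bounded, and that (2) has a solution $X$ on $[0,T]$. Let $t_0\in(0,T)$ satisfy $\int_0^{t_0}\lambda_t^2\,dt>0$. Then $(x_{\lfloor t/\eta^2\rfloor})_{t\in[t_0,T]}$ converges in distribution to $(X_t)_{t\in[t_0,T]}$ in Skorokhod space. The same holds for SGD with learning rates $\eta_k$.*

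The two noise conditions follow from Assumption 3.1, which the original proof also uses. For positive $\lambda$ we obtain convergence at each $t\in(0,T]$, which is Theorem 4.5 of Wang et al., now including $\alpha=0$. We do not treat the variant in their appendix that also tracks exit times and the initial transient. The proof is in Appendices B and D.

## 5 Conclusions

On both horizons, SGDM acts as SGD with gradients sampled at a slightly displaced point. Over $O(1/\eta)$ steps, the displacement is $O(\varepsilon)$ in every $L^p$. Over $O(1/\eta^2)$ steps, its first-order effect is multiplied by a gradient that is small on average, and the total is again $O(\varepsilon)$. Neither argument needs the limiting covariance of the momentum buffer.

## Appendix A. Related Works

**Comparing SGDM with SGD.** Both theorems are due to Wang et al. (2023), and we know of no other proof of either in this generality. Yuan et al. (2016) and Liu et al. (2018) made earlier comparisons. Replacing one step at a time is Lindeberg's method. Li, Tai and E (2019) apply it to SGD, together with the classical derivative bounds for stochastic flows, of which Lemma C.3 is a discrete version.

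**The auxiliary iterate.** Shifting the iterate by a multiple of the momentum, and applying the descent lemma there, is standard in convergence analysis (Ghadimi et al., 2015; Yan et al., 2018; Liu et al., 2020). Lemma D.2 adapts that argument. Our $y_k$ is the time-varying shift that Wang et al. use in Regime I. Evaluating test functions at $y_k$ is also akin to the perturbed test function method for overdamped limits (see Rousset et al., 2017).

**Slow SDEs.** Projecting by $\Phi$ is the method of Katzenberger (1991), brought to SGD by Li, Wang and Arora (2022). Cowsik et al. (2022) treat momentum by first sending the noise to zero. Li, Wen and Lyu (2025) and Zhang et al. (2026) treat Adam, assuming compact $\Gamma$, bounded stochastic gradients, and momentum bounded away from $1$. The barrier in Appendix D.3 is a converse Lyapunov function in the style of Massera (1949).

## Appendix B. Additional Preliminaries

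Constants $C$ may change from line to line, but never depend on $\eta$, $\rho$, $\sigma$ or the step index. Define
$$c_k=\sum_{s\ge k}\eta_s\beta_{k:s},\qquad e_k=c_km_k,\qquad y_k=x_k-e_k.$$
The definitions and a geometric series give
$$c_k=\beta_k(\eta_k+c_{k+1})\le C\varepsilon^2,\qquad\bar\eta_k=(1-\beta_k)(\eta_k+c_{k+1})\le C\eta.\tag{3}$$
Hence
$$y_{k+1}=x_k-(\eta_k+c_{k+1})m_{k+1}=y_k-\bar\eta_kg_k.\tag{4}$$
Unrolling (1) shows that the momentum is a convex combination:
$$m_k=\beta_{0:k-1}m_0+\sum_{j<k}\pi_{jk}g_j,\qquad\pi_{jk}=(1-\beta_j)\beta_{j+1:k-1}\le\rho.\tag{5}$$
Finally, let $\xi_0,\xi_1,\dots$ be uniform on $\{\pm1\}^d$, independent of each other and of the run. We include $\xi_k$ in $\mathcal F_{k+1}$.

## Appendix C. Proof for $O(1/\eta)$ Steps

All step indices here are at most $T/\eta$, and $p\ge2$.

### C.1 Moment bounds

Let $G_j$ be $\mathcal F_{j+1}$-measurable and let $a_j$ be deterministic. The inequalities of Burkholder and Minkowski give
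$$\Big\|\sum_ja_jG_j\Big\|_p\le\sum_j|a_j|\,[G_j]_p+C_p\Big(\frac1\eta\sum_ja_j^2\,[G_j]_p^2\Big)^{1/2},\tag{6}$$
where $[G_j]_p=\|\mathbb E_jG_j\|_p+\sqrt\eta\,\|G_j-\mathbb E_jG_j\|_p$. Since $\sigma\sqrt\eta\le1$, Assumption 3.1 gives $[g_j]_p\le C(1+\|x_j\|_p)$.

**Lemma C.1.** *Suppose $w_k=w_k^\circ+\sum_{j<k}a_{jk}G_j$ with deterministic $|a_{jk}|\le C\eta$. If $\|w_k^\circ\|_p\le R$ and $[G_j]_p\le C(R+\|w_j\|_p)$, then $\|w_k\|_p\le C'R$.*

*Proof.* By (6) and Cauchy–Schwarz, $\|w_k\|_p^2\le CR^2+C\eta\sum_{j<k}\|w_j\|_p^2$. Apply the discrete Grönwall inequality. ∎

**Lemma C.2.** *For every $p$, $\|x_k\|_p\le C$ and $\|e_k\|_p\le C\varepsilon$.*

*Proof.* Insert (5) into $x_k=x_0-\sum_{s<k}\eta_sm_{s+1}$. In absolute value, the coefficient of $m_0$ is at most $c_0$, and that of $g_j$ is $\sum_{s=j}^{k-1}\eta_s\pi_{j,s+1}\le\bar\eta_j$. Lemma C.1 gives the first bound, and so $[g_j]_p\le C$.

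Now apply (6) to (5). Since $\sum_j\pi_{jk}\le1$ and $\sum_j\pi_{jk}^2\le\rho$, we get $\|m_k\|_p\le C+C\sqrt{\rho/\eta}\le C/\varepsilon$. Multiply by $c_k\le C\varepsilon^2$. ∎

### C.2 The smooth chain

Fix $n\le T/\eta$ and define
$$\mathcal T_k(x)=x-\bar\eta_k\big(\nabla\mathcal L(x)+\sigma\Sigma^{1/2}(x)\xi_k\big),\qquad u_n=h,\qquad u_k(x)=\mathbb E\,u_{k+1}(\mathcal T_k(x)).$$
These expectations are finite sums, so $u_k\in C^3$.

**Lemma C.3.** *There are $C,q$ such that $|\partial^iu_k(x)|\le C(1+|x|)^q$ for all $i\le3$ and $k\le n$.*

*Proof.* Fix $k$, $x$ and a unit vector $\theta$. For $j\ge k$, let $w_j^{(i)}$ be the $i$-th derivative at $s=0$ of the curve $\mathcal T_{j-1}\circ\dots\circ\mathcal T_k(x+s\theta)$. At $j=k$ these are $x,\theta,0,0$. Along this curve, a map $\psi$ has derivatives of orders $0,1,2,3$ equal to
$$\psi,\qquad\partial\psi[w^{(1)}],\qquad\partial\psi[w^{(2)}]+\partial^2\psi[w^{(1)},w^{(1)}],$$
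$$\partial\psi[w^{(3)}]+3\partial^2\psi[w^{(1)},w^{(2)}]+\partial^3\psi[w^{(1)},w^{(1)},w^{(1)}],$$
where $\psi$ and its derivatives are evaluated at $w^{(0)}$.

For the Lipschitz maps $\psi=\nabla\mathcal L$ and $\psi=\Sigma^{1/2}$, the expression of order $i$ is bounded by $C|w^{(i)}|$ plus a polynomial in $|w^{(0)}|,\dots,|w^{(i-1)}|$. Lemma C.1 therefore applies to $w^{(0)},\dots,w^{(3)}$ in turn. It gives $\|w_j^{(i)}\|_p\le C_p(1+|x|)^{q_i}$ for all $p$.

The same formulas with $\psi=h$ and $j=n$, and Hölder's inequality, bound the derivatives of $u_k$ in direction $\theta$. Polarization gives the mixed derivatives. ∎

### C.3 Proof of Theorem 3.2

Let $P_k$ denote any quantity of the form $C(1+|x_k|+|y_k|)^q$. By Lemma C.2, $\|P_k\|_2\le C$.

Compare the increments $\Delta=y_{k+1}-y_k$ and $\Delta'=\mathcal T_k(y_k)-y_k$. By (4), their first and second conditional moments are
$$-\bar\eta_k\nabla\mathcal L\qquad\text{and}\qquad\bar\eta_k^2\big(\nabla\mathcal L\nabla\mathcal L^\top+\sigma^2\Sigma\big),$$
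evaluated at $x_k$ for $\Delta$ and at $y_k$ for $\Delta'$. Since $\nabla\mathcal L$ and $\Sigma$ are Lipschitz, these moments differ by at most $\eta|e_k|P_k$. Also $\mathbb E_k(|\Delta|^p+|\Delta'|^p)\le\eta^{p/2}P_k$ for each $p$.

Expand $u_{k+1}$ to second order at $y_k$. By Lemma C.3 the remainder is at most $C(1+|y_k|+|\Delta|)^q|\Delta|^3$, and likewise for $\Delta'$. Therefore
$$|\mathbb E_ku_{k+1}(y_{k+1})-u_k(y_k)|=\big|\mathbb E_k[u_{k+1}(y_k+\Delta)-u_{k+1}(y_k+\Delta')]\big|\le\eta\,(|e_k|+\sqrt\eta)\,P_k.$$
By Lemma C.2, the right side has expectation at most $C\eta\varepsilon$. Summing over $k<n$ gives $|\mathbb Eh(y_n)-\mathbb Eu_0(y_0)|\le C\varepsilon$.

At the endpoints $k=0$ and $k=n$, use $\mathbb E|u_k(x_k)-u_k(y_k)|\le\mathbb E[|e_k|P_k]\le C\varepsilon$. We obtain
$$|\mathbb Eh(x_n)-u_0(x_0)|\le C\varepsilon.\tag{7}$$

The function $u_0$ depends on the schedule only through the effective learning rates, and $z_k$ has the same effective learning rates as $x_k$. Applying (7) to $z_k$, for which $\rho=1$, gives $|\mathbb Eh(z_n)-u_0(x_0)|\le C\sqrt\eta\le C\varepsilon$. The triangle inequality finishes the proof. ∎

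## Appendix D. Proof for $O(1/\eta^2)$ Steps

SGD is the case $\beta_k\equiv0$, $\alpha=0$, so it suffices to treat SGDM.

### D.1 Preliminaries

We use the following special case of Ethier and Kurtz (1986, Chapter 7, Theorem 4.1).

**Diffusion approximation.** *Let $\hat b,\hat S$ be bounded and Lipschitz. Consider a sequence of adapted processes $(w_k)_{k\ge0}$ with increments $\Delta_k$ and deterministic time steps $h_k\ge0$, where $\sup_kh_k\to0$ and $\sum_kh_k=\infty$. Put $s_k=\sum_{j<k}h_j$. Suppose that $w_0\to z$ in probability, that $\mathbb E_k|\Delta_k|^3\le Ch_k^{3/2}$, and that for every $s$*
$$\mathbb E\sum_{k:\,s_k\le s}\Big(|\mathbb E_k\Delta_k-h_k\hat b(w_k)|+|\mathbb E_k\Delta_k\Delta_k^\top-h_k\hat S\hat S^\top(w_k)|\Big)\to0.$$
*Then the path equal to $w_k$ on $[s_k,s_{k+1})$ converges in distribution to the solution of $dZ=\hat b(Z)\,ds+\hat S(Z)\,dW$ with $Z_0=z$.*

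(In their notation, $B_n$ and $A_n$ are the sums of the conditional means and covariances. The third-moment bound makes the jumps negligible, and also $\sum_k|\mathbb E_k\Delta_k|^2$.)

**Localization.** Fix $\delta>0$. Choose a compact $J\subset O$ that contains the forward orbit of $x_0$ and satisfies
$$\mathbb P(X_t\in\operatorname{int}J\text{ for all }t\le T)\ge1-\delta.$$
Choose $r>0$ so that $K=\{x:\operatorname{dist}(x,J)\le2r\}\subset O$, and set
$$\tau=N\wedge\min\{k:\operatorname{dist}(y_k,J)>r\text{ or }|e_k|>r\}.$$
Constants may now depend on $K$. For a function $F$ on $O$ we write $\tilde F=\zeta F$, where $\zeta\in C_c^\infty(O)$ is a fixed nonnegative cutoff equal to $1$ near $K\cup\Phi(K)$.

On $\{k<\tau\}$ we have $x_k,y_k\in K$ and $\mathbb E_k|g_k|^p\le C_p$. On this event, (4) and Taylor's formula give, for $F\in C_c^3(\mathbb R^d)$,
$$\mathbb E_kF(y_{k+1})-F(y_k)=-\bar\eta_k\langle\nabla F(y_k),\nabla\mathcal L(x_k)\rangle+\tfrac12\bar\eta_k^2\,\partial^2F(y_k)\big[(\Sigma+\nabla\mathcal L\nabla\mathcal L^\top)(x_k)\big]+O(\eta^3).\tag{8}$$

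### D.2 Control of the lag

**Lemma D.1.** *We have $\sum_{k<N}|\bar\eta_k-\eta_k|\le C\varepsilon^2$. Consequently $\sum_{k<\lfloor t/\eta^2\rfloor}\bar\eta_k^2\to\Lambda(t):=\int_0^t\lambda_s^2\,ds$, uniformly in $t\le T$.*

*Proof.* By (3), the difference $d_k=\bar\eta_k-\eta_k$ equals $c_{k+1}-c_k$, and
$$d_k=\beta_k(d_{k+1}+\eta_{k+1}-\eta_k)+(\beta_{k+1}-\beta_k)(\eta_{k+1}+c_{k+2}).$$
Sum absolute values and use $\beta_k\le1-\kappa\rho$. This gives
$$\kappa\rho\sum_{k<N}|d_k|\le|d_N|+Q\eta+Q\rho\cdot C\varepsilon^2\le C\eta.$$
With Assumption 4.2, it follows that $\sum_{k<N}|\bar\eta_k^2-\eta^2\lambda_{k\eta^2}^2|\to0$. The Riemann sums of $\lambda^2$ converge uniformly because $\lambda^2$ has bounded variation. ∎

**Lemma D.2.** *For small $\eta$,*
$$G:=\mathbb E\sum_{k<\tau}\bar\eta_k|\nabla\mathcal L(x_k)|^2\le C,\qquad D:=\mathbb E\sum_{k<\tau}\bar\eta_k|e_k|^2\le C\varepsilon^2.$$

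*Proof.* Take the bounded function $F=\tilde{\mathcal L}$ in (8). The right side is at most $-\frac12\bar\eta_k|\nabla\mathcal L(x_k)|^2+C\bar\eta_k|e_k|^2+C\eta^2$. Summing over $k<\tau$ gives
$$G\le C+CD.$$

Next let $\mu_k=\mathbb E[|m_k|^2;k<\tau]$ and $\gamma_k=\mathbb E[|\nabla\mathcal L(x_k)|^2;k<\tau]$. The noise is centered and $|\cdot|^2$ is convex, so (1) gives
$$\mu_{k+1}\le\beta_k\mu_k+(1-\beta_k)(\gamma_k+C\rho).$$
In particular $\mu_k\le C$. Multiply by $\eta_k+c_{k+1}$ and use (3):
$$\eta_k\mu_{k+1}\le c_k\mu_k-c_{k+1}\mu_{k+1}+\bar\eta_k(\gamma_k+C\rho).$$
This telescopes to $\sum_{k<N}\eta_k\mu_{k+1}\le G+C\varepsilon^{-2}$.

Lemma D.1 and Assumption 4.2 give $\sum_{0<k<N}|\bar\eta_k-\eta_{k-1}|\le C$, so $\sum_{k<N}\bar\eta_k\mu_k\le G+C\varepsilon^{-2}$ as well. Since $c_k\le C\varepsilon^2$,
$$D\le C\varepsilon^4G+C\varepsilon^2.$$
As $G$ is finite and $\varepsilon\to0$, the two inequalities between $G$ and $D$ prove the lemma. ∎

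We also need a consequence of compactness. If $\psi$ is continuous on $K\times K$ and $\psi(z,z)=0$ for $z\in\Gamma\cap K$, then for every $a>0$ there is $C_a$ with
$$|\psi(x,y)|\le a+C_a\big(|\nabla\mathcal L(x)|^2+|x-y|^2\big).\tag{9}$$
Indeed, the bracket is positive on the compact set $\{|\psi|\ge a\}$.

**Lemma D.3.** *Let $F\in C_c^3(\mathbb R^d)$. On $\{k<\tau\}$,*
$$\mathbb E_kF(y_{k+1})-F(y_k)=-\bar\eta_k\langle\nabla F,\nabla\mathcal L\rangle(x_k)+\tfrac12\bar\eta_k^2\,(\partial^2F[\Sigma])(\Phi(y_k))+R_k,$$
*where $\mathbb E\sum_{k<\tau}|R_k|\to0$.*

*Proof.* Replacing $\nabla F(y_k)$ by $\nabla F(x_k)$ in (8) costs at most $C\bar\eta_k|e_k||\nabla\mathcal L(x_k)|$. By Cauchy–Schwarz, the expected total is at most $C\sqrt{DG}\le C\varepsilon$.

The two second-order terms differ by $\bar\eta_k^2\psi(x_k,y_k)$, with $\psi$ as in (9). The expected total is at most $Ca+CC_a\eta(G+D)$, and $a$ is arbitrary. The Taylor remainders sum to $O(\eta)$. ∎

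Call $H\in C^3(O)$ a *Lyapunov function* if $H\ge0$, $\langle\nabla H,\nabla\mathcal L\rangle\ge0$, and $\partial^2H=0$ on $\Gamma$. For $F=\tilde H$, the right side in Lemma D.3 is at most $R_k$. Hence, for any index $j$, stopping time $\vartheta\ge j$, and event $A\in\mathcal F_j$ contained in $\{j\le\tau\}$,
$$\mathbb E[\tilde H(y_{\vartheta\wedge\tau});A]\le\mathbb E[\tilde H(y_j);A]+o(1),\tag{10}$$
uniformly in $j$, $\vartheta$ and $A$.

### D.3 Proof of Theorem 4.3

**Step 1: The projection converges.** Choose bounded Lipschitz $\hat b,\hat S$ that agree with $b,S$ on $K\cup\Phi(K)$. Let $h_k=\bar\eta_k^2$ for $k<N$ and $h_k=\eta^2$ afterwards. Define $w_k=\tilde\Phi(y_k)$ for $k\le\tau$, and continue by
$$w_{k+1}=w_k+h_k\hat b(w_k)+\sqrt{h_k}\,\hat S(w_k)\xi_k\qquad(k\ge\tau).$$

We check the hypotheses of the diffusion approximation. Since $e_0\to0$, we have $w_0\to\Phi(x_0)$ in probability. The conditions on the steps $k\ge\tau$ are immediate. For $k<\tau$, the third-moment bound holds because $\tilde\Phi$ is Lipschitz.

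For the first two moments, apply Lemma D.3 to $\tilde\Phi_i$ and to $\tilde\Phi_i\tilde\Phi_j$. The first-order terms vanish because $\partial\Phi\,\nabla\mathcal L=0$. Since $\Phi(w)=w$ at $w=w_k$, the second-order terms are
$$h_kb_i(w)\qquad\text{and}\qquad h_k\big(w^ib_j(w)+w^jb_i(w)+(SS^\top)_{ij}(w)\big).$$
The identity $\Delta w^i\Delta w^j=\Delta(w^iw^j)-w^i\Delta w^j-w^j\Delta w^i$ now gives the remaining hypothesis.

By Lemma D.1, $(w_{\lfloor t/\eta^2\rfloor})_{t\le T}$ converges in distribution to $(Z_{\Lambda(t)})_{t\le T}$. This deterministic time change has the law of the solution $\hat X$ of (2) with coefficients $\hat b,\hat S$. Drive $\hat X$ and $X$ by the same Brownian motion. By pathwise uniqueness, they agree until $X$ leaves $\operatorname{int}J$. With the portmanteau theorem, this gives
$$\mathbb P(\hat X\ne X)\le\delta,\qquad\liminf\,\mathbb P(w_k\in J\text{ for all }k\le N)\ge1-\delta.\tag{11}$$

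**Step 2: The run is rarely stopped.** Let $g^*$ be the maximum of $|m_0|$ and of $|g_k|$ over $k<\tau$. Then $\mathbb E(g^*)^p\le C_p(N+1)$. Taking $p>2/(1-\alpha)$ shows that $\varepsilon^2g^*\to0$ in probability. By (3)–(5),
$$\max_{k\le\tau}|e_k|\le C\varepsilon^2g^*,\qquad\operatorname{dist}(y_\tau,J)\le r+C\varepsilon^2g^*.\tag{12}$$
So, outside an event of probability $o(1)$, we have $|e_\tau|\le r$ and $y_\tau\in K$. If in addition $\tau<N$ and $w_\tau\in J$, then $y_\tau$ lies in the compact set
$$B=\{y\in K:\operatorname{dist}(y,J)\ge r,\ \Phi(y)\in J\}.$$

The set $B$ is disjoint from $J$. It is also disjoint from $\Gamma$, because $\Phi$ fixes $\Gamma$. Since $\Gamma$ is closed in $O$, we can choose a smooth $\chi\ge0$ that is positive on $B$ and has compact support in $O\setminus(J\cup\Gamma)$. Define
$$V=\mathcal L-\mathcal L\circ\Phi,\qquad H(x)=\int_0^\infty\chi(\phi_t(x))\,dt.$$

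The function $V$ decreases to $0$ along the flow and vanishes exactly on $\Gamma$. In particular, $V\ge a_0>0$ on the support of $\chi$. Every point of $O$ has a neighborhood that the flow carries into $\{V<a_0\}$ by some fixed time. So the integral runs locally over a bounded interval, and $H$ is smooth.

Moreover, $H$ vanishes on the neighborhood $\{V<a_0\}$ of $\Gamma$, and $\langle\nabla H,\nabla\mathcal L\rangle=\chi\ge0$. Thus $H$ is a Lyapunov function. It has a positive minimum on $B$, while $H(x_0)=0$ because the orbit of $x_0$ lies in $J$.

By (10) with $j=0$, we have $\mathbb E\tilde H(y_\tau)\le\mathbb E\tilde H(y_0)+o(1)\to0$. Hence $\mathbb P(y_\tau\in B)\to0$, and (11) yields
$$\limsup\,\mathbb P(\tau<N)\le\delta.\tag{13}$$

**Step 3: The iterate is close to the projection.** Since $\nabla V=\nabla\mathcal L$, the function $U=V^2$ is also a Lyapunov function. Let $l=\lfloor t_0/\eta^2\rfloor$. Lemma D.1 and $\Lambda(t_0)>0$ give $\sum_{k<l}\bar\eta_k\ge1/(C\eta)$ for small $\eta$. By Lemma D.2, some deterministic $j<l$ satisfies
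$$\mathbb E\big[|\nabla\mathcal L(x_j)|^2+|e_j|^2;\,j<\tau\big]\le C\eta.$$
By (9), $\mathbb E[U(y_j);j<\tau]\to0$.

Fix $a>0$, and let $\vartheta$ be the first $k\ge l$ with $\tilde U(y_k)>a$. Then (10) with $A=\{j<\tau\}$ gives $\mathbb P(\tau=N,\ \vartheta\le N)\to0$. By compactness, $|y-\Phi(y)|\to0$ uniformly on $K$ as $U(y)\to0$. Together with (12), this shows that
$$\mathbf 1_{\{\tau=N\}}\max_{l\le k\le N}|x_k-w_k|\to0\quad\text{in probability.}\tag{14}$$

Finally, let $f$ be a Lipschitz function on the Skorokhod space over $[t_0,T]$, with $|f|\le1$. By (13) and (14), replacing the path of $x$ by that of $w$ changes $\mathbb Ef$ by at most $2\delta+o(1)$. By Step 1 and (11), replacing the path of $w$ by $X$ changes it by at most $2\delta+o(1)$. Therefore
$$\limsup\big|\mathbb Ef(x_{\lfloor\cdot/\eta^2\rfloor})-\mathbb Ef(X)\big|\le4\delta.$$
Since $\delta$ is arbitrary, the theorem follows. ∎
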